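# Multiple Signal Classification of Arbitrarily Many Point and Spread Sources via Fourier Measure Transformation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we show that two or more sensors can resolve any number of independent non-Gaussian components. Each component may be a point source with an arbitrary distribution, or an elliptically distributed source or clutter term with an unknown scatter matrix of any rank. No moments are assumed, and Gaussian noise with unknown covariance may be present. We prove that (1) the distribution of the array output, real or complex, determines the number of components and each scatter matrix up to scale, and (2) for complex data with circular elliptical components, linear algebra recovers them with error $O(\epsilon+N^{-1/2})$ from $N$ snapshots, a fraction $\epsilon$ of which may be arbitrary. The first result extends the Kagan–Linnik–Rao theorem of independent component analysis from rank one to any rank. The second rests on a Fourier measure transform under which an elliptical component behaves as a point source.

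## I. Introduction

Multiple signal classification (MUSIC) [1] estimates directions of arrival (DOAs) by splitting the observation space into a signal subspace and a noise subspace. The split requires fewer sources than sensors, a rank-one contribution from each source, and noise of known spatial shape. A few clutter patches or scattered emitters violate all three requirements.

In [2], Todros and Hero made MUSIC robust to impulsive noise by reweighting the distribution of the data with a measure-transformation (MT) function. They suggested that other MT-functions might give algorithms with new properties. Their model has fewer sources than sensors and one spherical noise term, as does the large-array method of [3]. The recent method of [4] admits elliptical noise [5] with an unknown scatter matrix, which must be Toeplitz.

Independence and non-Gaussianity remove the limit on the number of sources. By the theorem of Kagan, Linnik and Rao [6, Theorem 10.3.1], the distribution of a linear mixture determines the steering vectors of all its non-Gaussian sources. The complex case is treated in [7], and recent developments appear in [8], [9]. The corresponding algorithms use cumulants [10] or derivatives of the log-characteristic function [11]–[14]. In this theory, every non-Gaussian term has rank one, and the finite-sample guarantees of [14] require high-order moments.

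Sources of higher rank arise from local scattering [15] and from reverberation. In the full-rank spatial covariance model of [16], each source is a Gaussian vector with its own covariance matrix and a fluctuating power. We are not aware of a general identifiability theorem for such mixtures. If all moments exist, one can argue through cumulants, because high powers of non-proportional forms are linearly independent [17]. That argument gives no bound on the cumulant order required, and it does not apply to Cauchy, stable or $t$-distributed components.

In this paper, we prove identifiability with no restriction on the number, the ranks or the tails of the components. The proof reduces a functional equation to an ordinary differential equation, in the spirit of Abel's elimination method [18]. Its non-polynomial solutions are then excluded by their complex singularities.

We also derive an estimator, called Fourier MT-MUSIC, whose noise subspace consists of differential operators that annihilate the log-characteristic function. Annihilators with constant coefficients were used for point sources in [12], [13]. We use holomorphic polynomial coefficients, which still commute with the derivatives involved and can remove a component of full rank. The scatter matrices are then obtained by differentiating vanishing polynomials, an idea taken from generalized principal component analysis [19].

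Section II states the model and the uniqueness theorem. Section III constructs the noise subspace. Section IV gives the estimator and its error bound. Section V presents examples, and Section VI concludes. Proofs are collected in the Appendix.

## II. Identifiability of point and spread components

In this section, we introduce the array model, show that its decomposition is unique, and apply the result to compound Gaussian sources.

### A. Array model

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $p\ge2$ be the number of sensors. The characteristic function of a random vector $Z\in\mathbb F^p$ is
$$\phi_Z(\xi)=\mathrm E[u_\xi(Z)],\qquad u_\xi(x)\triangleq\exp(2i\,\mathrm{Re}\,\xi^Hx).$$
A vector is called Gaussian if its real coordinates are jointly Gaussian, possibly degenerate.

**Definition 1.** A *point component* is a vector $Z=aS$, where $a\ne0$ is deterministic and $S$ is a random scalar. Its *shape* is $Q(\xi)=|a^H\xi|^2$. A *spread component* is a vector, not confined to a line $\mathbb Fa$, whose characteristic function depends on $\xi$ only through a nonnegative quadratic form $Q$ in the real coordinates of $\xi$. Its shape is $Q$.

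Spread components are thus centered elliptical vectors, possibly singular or noncircular. When $Q(\xi)=\xi^HM\xi$ with $M$ Hermitian, we call $M$ the scatter matrix. A point component has scatter matrix $aa^H$.

The array output is
$$X=Z_1+\cdots+Z_J+G, \tag{1}$$
where all terms are independent, $G$ is Gaussian, and the $Z_j$ are non-Gaussian point or spread components with pairwise non-proportional shapes $Q_j$. The number $J$, the shapes and all distributions are unknown.

Any sum of independent components can be written in this way, by merging those with proportional shapes and moving the Gaussian ones into $G$. With independent non-Gaussian signals, the model of [2] is the case of fewer than $p$ point components and one spherical term.

### B. Uniqueness of the decomposition

The key step is the following statement about functional equations.

**Proposition 1.** Let $Q_1,\dots,Q_r$ be pairwise non-proportional nonnegative real quadratic forms on $\mathbb F^p$, none of which vanishes on a whole hyperplane $a^\perp=\{\xi:a^H\xi=0\}$. Let $a_1,\dots,a_s$ span distinct lines in $\mathbb F^p$. Suppose that $f_j$ and $h_k$ are continuous complex-valued functions and that
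$$\sum_{j=1}^r f_j(Q_j(\xi))+\sum_{k=1}^s h_k(a_k^H\xi) \tag{2}$$
is a polynomial in the real coordinates of $\xi$ near the origin. Then each $f_j$ is a polynomial on some interval $[0,t_0)$, and each $h_k$ is a polynomial in the real coordinates of its argument near zero. If (2) is a polynomial on all of $\mathbb F^p$, the conclusions hold on $[0,\infty)$ and on $\mathbb F$. [See Appendix A for the proof.]

**Theorem 1 (Uniqueness).** Suppose that $\sum_{j=1}^JZ_j+G$ and $\sum_{j=1}^{J'}Z'_j+G'$ satisfy the assumptions of (1) and have the same distribution. Then $J=J'$ and, after reordering:

1. The shapes of $Z_j$ and $Z_j'$ are proportional for every $j$.
2. There are polynomials $R_j$ such that $\phi_{Z_j'}=\phi_{Z_j}e^{R_j}$ near the origin. This identity holds everywhere if the characteristic function of the sum has no zeros.

[See Appendix B for the proof.]

With point components only, this is the theorem of [6], [7]. One consequence is that a sum of independent elliptical vectors with pairwise non-proportional shapes can be elliptical only if at most one of them is non-Gaussian.

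### C. Compound Gaussian components

Consider the model of [16], with the source powers taken to be independent random variables:
$$X=\sum_{j=1}^J\sqrt{V_j}\,M_j^{1/2}\zeta_j. \tag{3}$$
Here the $\zeta_j$ are standard Gaussian vectors, proper in the complex case, and the textures $V_j\ge0$ are non-constant. All of these are independent. The matrices $M_j\succeq0$ are distinct and have unit trace. Put $J^*=p^2$ if $\mathbb F=\mathbb C$, and $J^*=p(p+1)/2$ if $\mathbb F=\mathbb R$.

**Corollary 1.** Within the model (3):

1. The distribution of $X$ always determines $J$ and $\{M_1,\dots,M_J\}$.
2. If $J\le J^*$, then for Lebesgue-almost every $(M_1,\dots,M_J)$ it also determines the distribution of each texture.
3. If $J>J^*$, then for every $(M_1,\dots,M_J)$ there are texture distributions that it does not determine.

[See Appendix B for the proof.]

## III. The Fourier MT-MUSIC

In this section, we construct a noise subspace for the model (1) and estimate the operator that defines it. From now on, $\mathbb F=\mathbb C$ and the spread components are circular, so that $Q_j(\xi)=\xi^HM_j\xi$ for every $j$. The point sources and $G$ may be noncircular.

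### A. The Fourier MT-function

Choose a scale $\tau>0$ with $\Pr(\|X\|>\tau)\le1/8$, and let $\Omega=\{\xi:\|\xi\|<1/(4\tau)\}$. On $\Omega$,
$$\mathrm{Re}\,\phi_X\ge\tfrac78\cos\tfrac12-\tfrac18>\tfrac12 .$$
Hence $\psi\triangleq\log|\phi_X|$ is bounded and continuous there. It is the sum of the corresponding functions $\psi_{Z_j}$ and $\psi_G$.

Using $u_\xi$ as the MT-function in the transform of [2] gives the complex measure $u_\xi\,dP_X/\phi_X(\xi)$. Write $\bar\partial=(\partial/\partial\bar\xi_1,\dots,\partial/\partial\bar\xi_p)$. When moments exist, the unconjugated cumulants of this measure are $i^{-n}\bar\partial^{\otimes n}\log\phi_X(\xi)$. Since $\bar\partial(\xi^HM\xi)=M\xi$ is holomorphic, a smooth function $f$ satisfies
$$\bar\partial^{\otimes n}f(\xi^HM\xi)=f^{(n)}(\xi^HM\xi)\,(M\xi)^{\otimes n}. \tag{4}$$
Thus a spread component contributes a rank-one tensor, as would a point source with steering vector $M\xi$. To avoid moment assumptions, we use (4) in the sense of distributions.

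### B. The noise subspace

Fix an integer $L\ge\max(J,3)$, so only an upper bound on $J$ is needed. Let $\mathcal P$ be the space of complex polynomials $P(\xi,x)$ on $\mathbb C^p\times\mathbb C^p$, without conjugated variables, that are homogeneous of degree $L$ in $\xi$ and of degree $L$ in $x$. Polynomials carry the Euclidean norm of their coefficients. Define the noise subspace
$$\mathcal K\triangleq\{P\in\mathcal P:\ P(\xi,\bar\partial)\psi=0\text{ on }\Omega\}.$$

**Theorem 2 (Structure of the noise subspace).**
$$\mathcal K=\{P\in\mathcal P:\ P(\xi,M_j\xi)\equiv0\text{ for }j=1,\dots,J\}. \tag{5}$$
Moreover, a nonzero $M\succeq0$ satisfies $P(\xi,M\xi)\equiv0$ for all $P\in\mathcal K$ if and only if it is proportional to some $M_j$. [See Appendix C for the proof.]

The noise subspace therefore depends only on the scatter matrices. The component distributions, the Gaussian noise and $\tau$ do not affect it.

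### C. Empirical estimate

Let $\mathcal H$ be the $L^2$ space on $\mathbb C^p$ with weight $(\pi\tau^2)^{-p}e^{-\|y\|^2/\tau^2}$, the Gaussian MT-function of [2]. Define the window $\omega(\xi)=(1-16\tau^2\|\xi\|^2)_+^{L+1}$. For $\xi\in\Omega$, define the linear map $K(\xi):\mathcal P\to\mathcal H$ by
$$[K(\xi)P](y)=P(\xi,\bar\partial)\{\omega(\xi)u_\xi(y)\}.$$

Given snapshots $X(1),\dots,X(N)$, put
$$\hat\phi(\xi)=\frac1N\sum_{n=1}^Nu_\xi(X(n)),\qquad \hat\psi=\log\max(|\hat\phi|,\tfrac12).$$
Draw $\eta_1,\dots,\eta_N$ uniformly from $\Omega$, independently of each other and of the uncontaminated data. Define
$$T\triangleq\mathrm E[\psi(\eta_1)K(\eta_1)],\qquad \hat T\triangleq\frac1N\sum_{l=1}^N\hat\psi(\eta_l)K(\eta_l). \tag{6}$$

The finite matrix $\hat T^*\hat T$ takes the place of the empirical MT-covariance. It requires no numerical integration, because the integrals over $y$ are derivatives of $\omega(\xi)\omega(\xi')e^{-\tau^2\|\xi-\xi'\|^2}$.

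We call the snapshots *$\epsilon$-contaminated* if they are obtained from i.i.d. copies of $X$ by replacing at most $\epsilon N$ of them arbitrarily. For $t\ge1$, write
$$\delta\triangleq\epsilon+\sqrt{t/N}.$$

**Proposition 2.** The null space of $T$ is $\mathcal K$. For $\epsilon$-contaminated snapshots, $\|\hat T-T\|\le C_0\delta$ with probability at least $1-2e^{-t}$, where $C_0$ depends only on $p$, $L$ and $\tau$. [See Appendix D for the proof.]

## IV. Estimation of the number of components and their scatter matrices

In this section, we extract $J$ and the $M_j$ from the empirical noise subspace without searching over matrices.

### A. The algorithm

Choose linearly independent $b,c\in\mathbb C^p$ such that
$$b^HM_jb>0\ \text{ for all }j,\qquad \mu_j\triangleq\frac{c^HM_jb}{b^HM_jb}\ \text{ are distinct}. \tag{7}$$
By Lemma 1 in Appendix C, almost every pair qualifies, so $b$ and $c$ can be drawn at random. Normalize the scatter matrices by $b^HM_jb=1$, and put $m_j=M_jb$.

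We identify homogeneous polynomials of degree $L$ in $x$ with polynomials of degree at most $L$ on the hyperplane $b^Hx=1$. Let $\mu=c^Hx$ be a coordinate on that hyperplane, and let $E_b$ be the map $P\mapsto P(b,\cdot)$. Given a threshold $\gamma>0$, proceed as follows.

1. Let $\hat\Pi$ be the projector onto the right singular vectors of $\hat T$ with singular values at most $\gamma$. Let $\hat{\mathcal V}$ be the span of the left singular vectors of $E_b\hat\Pi$ with singular values above $\gamma$.
2. Let $\hat J$ be the least degree of a monic polynomial in $\mu$ within distance $\gamma$ of $\hat{\mathcal V}$. Let $\hat\mu_1,\dots,\hat\mu_{\hat J}$ be the roots of the nearest monic polynomial of that degree.
3. For each coordinate $x_i$, find the polynomial $\hat r_i$ of degree less than $\hat J$ for which $x_i-\hat r_i(\mu)$ is nearest to $\hat{\mathcal V}$. Set $\hat m_j=(\hat r_1(\hat\mu_j),\dots,\hat r_p(\hat\mu_j))^T$.
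4. Let $\hat M_j$ be the Hermitian least-squares solution $M$ of
$$Mb=\hat m_j,\qquad \nabla_\xi P(b,\hat m_j)+M^T\nabla_xP(b,\hat m_j)=0, \tag{8}$$
where $P$ runs over the images under $\hat\Pi$ of the monomials in $\mathcal P$.

If a step has no solution or more than one, the output may be chosen arbitrarily.

### B. Accuracy and robustness

**Theorem 3.** Assume (7). There are constants $C,\gamma_0>0$, depending only on the distribution of $X$ and on $L,\tau,b,c$, with the following property. If the snapshots are $\epsilon$-contaminated and $C\delta\le\gamma\le\gamma_0$, then with probability at least $1-2e^{-t}$ we have $\hat J=J$ and, after reordering,
$$\max_j\|\hat M_j-M_j\|\le C\left(\epsilon+\sqrt{t/N}\right). \tag{9}$$
[See Appendix E for the proof.]

For uncontaminated data, take $\gamma=N^{-1/4}$. The error is then $O_P(N^{-1/2})$. Setting $t=2\log N$ and applying the Borel–Cantelli lemma shows that $\hat J$ and the $\hat M_j$ are strongly consistent. The term $C\epsilon$ is a finite-sample counterpart of the bounded influence function in [2].

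The order $\epsilon+N^{-1/2}$ cannot be improved in general, even for one compound Gaussian component of full rank. Conditioning on the texture bounds the Kullback–Leibler divergence between nearby scatter matrices by $O(\|M-M'\|^2)$, and hence the total variation distance by $O(\|M-M'\|)$. Matrices separated by a small multiple of $N^{-1/2}$, or of $\epsilon$, therefore cannot be reliably distinguished.

### C. Choosing the scale parameter

One may take the smallest $\tau\in\{1,2,4,\dots\}$ that is exceeded by at most $N/16$ of the observed norms. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function of the norms is uniformly within $\delta$ of the true one with probability at least $1-2e^{-t}$. If $\delta\le1/32$, the selected $\tau$ then satisfies the requirement of Section III-A and lies in a fixed finite set. A union bound gives Theorem 3 with failure probability at most $Ce^{-t}$.

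### D. Large arrays

The dimension of $\mathcal P$ is $\binom{p+L-1}{L}^2$. When both $p$ and $L$ are large, we use low-dimensional projections, as was done for Gaussian mixtures in [20].

For each pair $k<l$, let $B=[b,c,e_k,e_l]$, where the $e_k$ are the coordinate vectors. Apply the algorithm to the four-channel output $B^HX$, with the first two coordinate vectors of $\mathbb C^4$ in place of $b$ and $c$. The components $B^HZ_j$ are non-Gaussian, because the distribution of $b^HZ_j$ and the shape determine that of $Z_j$. Their scatter matrices $B^HM_jB$ satisfy (7) with the same numbers $\mu_j$, so they are pairwise non-proportional.

Theorem 3 thus applies to each pair. The roots $\hat\mu_j$ match the components across pairs, and the lower right $2\times2$ blocks supply all entries of the $M_j$. The bound (9) holds with failure probability at most $p^2e^{-t}$. The number and sizes of all matrix computations are now polynomial in $N$, $p$ and $L$.

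## V. Examples

### A. Direction finding in heterogeneous clutter

Let $q$ independent 4-QAM signals arrive with pairwise non-collinear steering vectors $a(\theta_1),\dots,a(\theta_q)$, where $q$ may exceed $p$. Add all four noise types considered in [2] at once: Gaussian, Cauchy, $K$-distributed, and compound Gaussian with inverse Gaussian texture. Give each its own unknown positive definite scatter matrix.

If $\{P_i\}$ is an orthonormal basis of $\mathcal K$, Theorem 2 shows that the pseudo-spectrum
$$\Big(\sum_i\|P_i(\cdot,a(\theta))\|^2\Big)^{-1}$$
is infinite exactly when $a(\theta)$ is collinear with some $a(\theta_k)$.

For small $\gamma_0$, the signals are recognized in Theorem 3 as the $\hat M_j$ with exactly one eigenvalue above $\gamma$. Suppose that $\theta\mapsto a(\theta)a(\theta)^H/\|a(\theta)\|^2$ has a Lipschitz inverse on a compact search sector. Matching these trace-normalized estimates to the array manifold then gives DOA errors of order $\delta$.

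### B. Stable spread sources

Let $X$ be a sum of circular elliptical $\alpha$-stable vectors with a common index $0<\alpha<2$, so that
$$\psi(\xi)=-\sum_j(\xi^HM_j\xi)^{\alpha/2}.$$
No covariance exists, the tail index does not distinguish the components, and each of them may fill the whole observation space. Nevertheless, any number of pairwise non-proportional $M_j$ are recovered up to scale at the rate $N^{-1/2}$, even with two sensors.

## VI. Conclusion

In this paper, independent non-Gaussian point and elliptical components were shown to be identifiable whatever their number, ranks and tails. For circular spread components, a Fourier measure transform gave a MUSIC algorithm that attains the parametric rate and tolerates contamination. The constants in its error bound depend on the distribution, and we claim neither polynomial sample complexity nor statistical efficiency. Its behavior at practical sample sizes, and a comparable estimator for real or noncircular spread components, remain to be studied.

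## Appendix

We use two classical theorems, both of which can be found in [6].

- *Marcinkiewicz:* a characteristic function that equals the exponential of a polynomial near the origin belongs to a Gaussian distribution.
- *Cramér:* if a sum of two independent vectors is Gaussian, then both are Gaussian.

### A. Proof of Proposition 1

Let $U$ be an open ball centered at the origin, or all of $\mathbb F^p$, on which (2) is a polynomial. Write $\partial_v$ for the real directional derivative along $v$. If $r=0$, only Step 4 is needed.

**Step 1: Removing the point terms.** The zeros of each $Q_j$ in $a_k^\perp$ form a proper real subspace. We can therefore choose $v_k\in a_k^\perp$ with $Q_j(v_k)>0$ for all $j$. Append further vectors on which all $Q_j$ are positive, until the total number $n$ exceeds the degree of (2). With $D=\partial_{v_1}\cdots\partial_{v_n}$, we obtain
$$\sum_{j=1}^rD[f_j(Q_j)]=0 \tag{10}$$
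on $U$, in the sense of distributions. None of the linear forms $\partial_{v_k}Q_j$ is identically zero.

**Step 2: An ordinary differential equation.** Put $g_j(\sigma)=f_j(e^\sigma)$, and work where all $Q_j$ are positive. For $\rho\ge0$, the dilation $\xi\mapsto e^{-\rho/2}\xi$ shows that (10) also holds with every $g_j$ replaced by $g_j(\cdot-\rho)$. It therefore holds after all $g_j$ are convolved with the same smooth mollifier supported in $[0,1]$. We first treat these smooth functions.

For a vector $w$ and $0\le l<r$, the chain rule gives
$$\partial_w^lD[g_j(\log Q_j)]=\big(\beta_{lj}(\xi,\tfrac{d}{d\sigma})g_j\big)(\log Q_j).$$
Here $\beta_{lj}(\xi,z)$ is a polynomial in $z$ of degree at most $n+l$. Its coefficients are homogeneous of degree $-(n+l)$ in $\xi$, and the coefficient of $z^{n+l}$ is
$$(\partial_w\log Q_j)^l\prod_{k=1}^n\partial_{v_k}\log Q_j. \tag{11}$$

The ratios $Q_j/Q_{j'}$ with $j\ne j'$ are non-constant rational functions. Hence there is a point $\xi_0$ at which all $Q_j$ and all $\partial_{v_k}Q_j$ are nonzero, and the gradients of the $\log Q_j$ are distinct. Choose $w$ so that the numbers $\partial_w\log Q_j(\xi_0)$ are distinct.

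Apply $\partial_w^l$ to (10) and evaluate at $\xi=e^{\sigma/2}\xi_0\in U$. By homogeneity, the functions $\tilde g_j(\sigma)=g_j(\sigma+\log Q_j(\xi_0))$ satisfy the constant-coefficient system
$$\sum_{j=1}^r\beta_{lj}(\xi_0,\tfrac d{d\sigma})\,\tilde g_j=0,\qquad 0\le l<r.$$
Let $\Delta(z)=\det[\beta_{lj}(\xi_0,z)]$. By (11), its top coefficient is a nonzero multiple of a Vandermonde determinant, so $\Delta\ne0$. Multiplying the system by the adjugate matrix gives $\Delta(d/d\sigma)\tilde g_j=0$ for each $j$.

The polynomial $\Delta$ does not depend on the mollifier. Letting the mollifier shrink shows that the original functions solve the same equation. Consequently,
$$f_j(t)=\sum_z t^z\,\pi_{j,z}(\log t),\qquad 0<t<t_0, \tag{12}$$
where $z$ ranges over the distinct complex roots of $\Delta$ and the $\pi_{j,z}$ are polynomials. If $U=\mathbb F^p$, then $t_0=\infty$.

**Step 3: Excluding non-polynomial terms.** Insert (12) into (10). Along a ray $e^{\sigma/2}\xi$, the terms with exponent $z$ sum to $e^{(z-n/2)\sigma}$ times a polynomial in $\sigma$. Such functions are linearly independent for distinct $z$. Thus, for each $z$,
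$$\sum_{j=1}^rD\big[Q_j^z\,\pi_{j,z}(\log Q_j)\big]=0 \tag{13}$$
wherever all $Q_j$ are positive.

Suppose that one of the terms in (12), say $f(t)=t^z\pi_{1,z}(\log t)$, is not a polynomial. By appending derivatives to $D$ as in Step 1, assume $n>\mathrm{Re}\,z$. For each $l$, we have $f^{(l)}(t)=t^{z-l}\kappa_l(\log t)$ with a polynomial $\kappa_l$. Since $f$ is not a polynomial, $\kappa_n\neq0$. The first term of (13) is
$$f^{(n)}(Q_1)\prod_{k=1}^n\partial_{v_k}Q_1+\sum_{l<n}f^{(l)}(Q_1)A_l(\xi), \tag{14}$$
where the $A_l$ are polynomials.

Each $Q_j$ has real rank at least two, since a form $(\mathrm{Re}\,a^H\xi)^2$ vanishes on $a^\perp$. On a generic real plane, spanned by $\xi_1$ and $\xi_2$, the forms $Q_j$ are therefore positive definite and pairwise non-proportional, and no $\partial_{v_k}Q_1$ vanishes identically.

Restrict (13) to the line $\xi_1+\lambda\xi_2$, $\lambda\in\mathbb R$. Each quadratic $q_j(\lambda)=Q_j(\xi_1+\lambda\xi_2)$ has one root $\lambda_j$ in the open upper half-plane. These roots are distinct, because real quadratics with a common non-real root are proportional. The restrictions of the $\partial_{v_k}Q_1$ are nonzero real polynomials in $\lambda$ of degree at most one, so they do not vanish at $\lambda_1$.

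Continue the restricted identity analytically along a segment from the real axis to $\lambda_1$ that avoids the other roots. The terms with $j\ne1$ remain bounded. Meanwhile, $q_1\to0$ with bounded argument. The first summand of (14) then has modulus at least a positive constant times $|q_1|^{\mathrm{Re}\,z-n}$, which tends to infinity. The other summands are bounded by a constant times $|q_1|^{\mathrm{Re}\,z-n+1}$ times a power of $|\log|q_1||$. Hence (14) is unbounded, which contradicts (13).

Every $f_j$ is therefore a polynomial on $(0,t_0)$, and by continuity on $[0,t_0)$.

**Step 4: The point terms.** This step is classical [6]. We now know that $\sum_kh_k(a_k^H\xi)$ is a polynomial of degree at most some $d$, near the origin or everywhere as appropriate. Fix $k$. Apply one derivative along a vector in $a_l^\perp$ for each $l\ne k$, followed by $d+1$ arbitrary derivatives. Only the $k$-th term remains. The map $v\mapsto a_k^Hv$ sends each $a_l^\perp$ onto $\mathbb F$, so all distributional derivatives of $h_k$ of order $s+d$ vanish. Thus $h_k$ is a polynomial. ∎

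### B. Proofs of Theorem 1 and Corollary 1

*Theorem 1.* Take a ball around the origin on which the common characteristic function has no zeros, or all of $\mathbb F^p$ if it has none at all. There every factor has a continuous logarithm that vanishes at the origin, and
$$\sum_j\log\phi_{Z_j'}-\sum_j\log\phi_{Z_j}=\log\phi_G-\log\phi_{G'}$$
is a polynomial.

Group the terms with proportional shapes. A group contains at most one term from each decomposition. The shape of a spread component does not vanish on any $a^\perp$, since otherwise the component would lie in $\mathbb Fa$. In particular, no group mixes point and spread components.

Proposition 1 now shows that every group is a polynomial. A group with a single term would be Gaussian by Marcinkiewicz's theorem, which is excluded. Hence the groups pair the components of the two decompositions, and both claims follow. ∎

*Corollary 1.* The characteristic function of the $j$-th term in (3) is the Laplace transform of $V_j$ at a fixed positive multiple of $Q_j(\xi)$. It is positive, and it is Gaussian only when $V_j$ is constant. Part 1 thus follows from Theorem 1.

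For part 2, we may assume that all $M_j$ are positive definite. Compare two models with the same distribution. By Proposition 1, the log-characteristic functions of their $j$-th terms differ everywhere by a finite sum $\sum_{n\ge1}c_{jn}Q_j^n$. Comparing degrees gives $\sum_jc_{jn}Q_j^n=0$ for each $n$. It remains to show that, for each $n$, the powers $Q_1^n,\dots,Q_J^n$ are linearly independent for almost every $(M_j)$.

Dependence is a polynomial condition on the affine space of tuples of unit-trace Hermitian matrices, so one independent example suffices. Since $J\le J^*$, there are unit vectors $a_j$ for which the matrices $a_ja_j^H$ are linearly independent. Choose $v$ with all $a_j^Hv\ne0$. Applying the Laplacian along $\mathbb Fv$ a total of $n-1$ times turns $|a_j^H\xi|^{2n}$ into a nonzero multiple of $|a_j^H\xi|^2$. These powers are therefore independent. So, for almost every $(M_j)$, all $c_{jn}$ vanish and the textures have equal Laplace transforms.

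For part 3, choose real numbers $c_j$, not all zero, with $\sum_jc_jM_j=0$. If $V_j\ge|c_j|$, then the textures $V_j$ and $V_j+c_j$ give the same conditional covariance of $X$, and hence the same distribution. ∎

### C. Proof of Theorem 2

Write $x\wedge y$ for the array with entries $x_ky_l-x_ly_k$.

**Lemma 1.** If nonzero $M,M'\succeq0$ satisfy $M\xi\wedge M'\xi\equiv0$, then they are proportional.

*Proof.* On the open set where $\xi^HM\xi>0$, we have $M'\xi=\lambda(\xi)M\xi$ with $\lambda=\xi^HM'\xi/\xi^HM\xi$. Therefore
$$\bar\partial\lambda=\frac{M'\xi-\lambda M\xi}{\xi^HM\xi}=0.$$
Since $\lambda$ is real, it is locally constant, and $M'=\lambda M$. ∎

**Lemma 2.** Let $Z$ be one of the components in (1), with scatter matrix $M$. Let $P(\xi,x)$ be homogeneous in $\xi$, and homogeneous of degree $n\ge1$ in $x$. Then $P(\xi,\bar\partial)\psi_Z=0$ on $\Omega$ if and only if $P(\xi,M\xi)\equiv0$.

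*Proof.* First, $\psi_Z$ is not a polynomial near the origin. Indeed, $e^{2\psi_Z}$ is the characteristic function of the difference of two independent copies of $Z$, so the theorems of Marcinkiewicz and Cramér would make $Z$ Gaussian.

*Spread component.* Write $\psi_Z=f(Q)$, where $Q=\xi^HM\xi$ and $f$ is continuous on $Q(\Omega)=[0,t_0)$. For smooth $f$, (4) gives
$$P(\xi,\bar\partial)f(Q)=P(\xi,M\xi)\,f^{(n)}(Q). \tag{15}$$
If $P(\xi,M\xi)\equiv0$, locally uniform approximation of $f$ by polynomials shows that $P(\xi,\bar\partial)\psi_Z=0$.

Conversely, suppose that $P(\xi,\bar\partial)\psi_Z=0$ but $P(\xi,M\xi)\not\equiv0$. Where $Q>0$, the map $Q$ is a submersion, so (15) holds there for continuous $f$ in the sense of distributions. For $0<t<t_0$, the set $\{Q=t\}\cap\Omega$ is a nonempty real hypersurface. The zero set of a nonzero holomorphic polynomial has real codimension at least two, so this hypersurface contains a point where $P(\xi,M\xi)\ne0$. By (15), $f^{(n)}$ vanishes near $t$. Hence $f$ is a polynomial, a contradiction.

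*Point component.* Write $M=aa^H$ and $\psi_Z=h(a^H\xi)$, where $h(\zeta)$ is real and continuous on the disc $a^H\Omega$. In the sense of distributions,
$$P(\xi,\bar\partial)\psi_Z=P(\xi,a)\,(\partial_{\bar\zeta}^nh)(a^H\xi).$$
Also, $P(\xi,M\xi)=(a^H\xi)^nP(\xi,a)$. This proves the "if" part.

Conversely, suppose that $P(\xi,\bar\partial)\psi_Z=0$ but $P(\cdot,a)\not\equiv0$. By homogeneity, $P(\cdot,a)$ cannot vanish on an open piece of a hyperplane $a^H\xi=\zeta$ with $\zeta\ne0$. So $\partial_{\bar\zeta}^nh=0$ on the punctured disc. Since $h$ is real, $\partial_\zeta^nh=0$ there too. All derivatives of order $2n-1$ then vanish on this connected set. By continuity, $h$ is a polynomial on the disc, again a contradiction. ∎

We now prove the theorem. Multiplication by $\xi_k$ commutes with $\partial/\partial\bar\xi_l$, so products of polynomials correspond to compositions of operators. Every operator of degree at least three in $\bar\partial$ annihilates the quadratic $\psi_G$. By Lemma 2, the right-hand side of (5) is therefore contained in $\mathcal K$.

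Conversely, let $P\in\mathcal K$ and fix $j$. For each $k\ne j$, Lemma 1 provides an entry $w_k(\xi,x)$ of $x\wedge M_k\xi$ with $w_k(\xi,M_j\xi)\not\equiv0$. The operator associated with
$$\tilde P=P\prod_{k\ne j}w_k$$
annihilates $\psi$, $\psi_G$ and every $\psi_{Z_k}$ with $k\ne j$. Hence it annihilates $\psi_{Z_j}$. Lemma 2 gives $\tilde P(\xi,M_j\xi)\equiv0$, and so $P(\xi,M_j\xi)\equiv0$. This proves (5).

If $M$ is proportional to some $M_j$, then every $P\in\mathcal K$ vanishes on $x=M\xi$ by homogeneity. Otherwise, choose entries $w_j$ of $x\wedge M_j\xi$ with $w_j(\xi,M\xi)\not\equiv0$, and a vector $v$ with $Mv\ne0$. The polynomial
$$[(v^H\xi)(v^Hx)]^{L-J}\prod_{j=1}^Jw_j$$
belongs to $\mathcal K$ and does not vanish identically on $x=M\xi$. ∎

### D. Proof of Proposition 2

*Null space.* For $P\in\mathcal P$, the formal transpose of $P(\xi,\bar\partial)$ is $(-1)^LP(\xi,\bar\partial)$. Thus $P\in\mathcal K$ if and only if
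$$\int_\Omega\psi\,P(\xi,\bar\partial)\chi\,d\xi=0\quad\text{for all }\chi\in C_c^\infty(\Omega). \tag{16}$$
The function $\xi\mapsto\omega(\xi)u_\xi(y)$ is of class $C^L$ and is supported in the closure of $\Omega$. By inward dilation and mollification, it is a $C^L$ limit of test functions in $\Omega$. So (16) implies $TP=0$.

Conversely, if $TP=0$, then $[TP](y)=0$ for every $y$ by continuity. Integrating against Schwartz functions of $y$ and using Fourier inversion gives (16) for all functions $\omega\chi$ with $\chi\in C_c^\infty(\Omega)$. Every test function has this form, since $\omega$ is smooth and positive on $\Omega$.

*Deviation bound.* Consider the average of $N$ i.i.d. Hilbert-space vectors of norm at most one. Its expected distance from its mean is at most $N^{-1/2}$. By the bounded differences inequality, this distance is at most
$$d_N=(1+\sqrt{2t})/\sqrt N$$
with probability at least $1-e^{-t}$.

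For each monomial $P$, the function $[K(\xi)P](y)$ is bounded by a polynomial in $\|y\|$, uniformly over $\Omega$. Hence the Hilbert–Schmidt norm of $K(\xi)$ is at most some $\kappa=\kappa(p,L,\tau)$. On $\Omega$, we also have $|\psi|\le1$ and $|\hat\psi-\psi|\le2|\hat\phi-\phi_X|$. Therefore
$$\|\hat T-T\|\le2\kappa\Big(\frac1N\sum_l|\hat\phi(\eta_l)-\phi_X(\eta_l)|^2\Big)^{1/2}+\Big\|\frac1N\sum_l\psi(\eta_l)K(\eta_l)-T\Big\|.$$
The second term is at most $\kappa d_N$ with probability at least $1-e^{-t}$.

For the first term, condition on the $\eta_l$. Before contamination, the vectors $N^{-1/2}(u_{\eta_l}(X(n)))_{l\le N}$, $n=1,\dots,N$, are i.i.d. unit vectors. Contamination changes $\hat\phi$ by at most $2\epsilon$ at every point. So the first term is at most $2\kappa(d_N+2\epsilon)$ with probability at least $1-e^{-t}$. ∎

### E. Proof of Theorem 3

Let $\Pi$ be the projector onto $\mathcal K$, and let $\mathcal V=E_b\mathcal K$. We first show that, with $\Pi$ and $\mathcal V$ in place of their estimates, each least-squares problem has a unique solution, which has zero residual and is correct.

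**Two properties of $\mathcal V$.** By (5), every element of $\mathcal V$ vanishes at $m_1,\dots,m_J$. The numbers $\mu_j=c^Hm_j$ are distinct, so:

(a) No nonzero polynomial in $\mu$ of degree less than $J$ belongs to $\mathcal V$.

Next, let $\ell_1,\dots,\ell_J$ be linear forms with $\ell_k(m_k)=0$, and put
$$w_k(\xi,x)=\ell_k(x)\,b^HM_k\xi-\ell_k(M_k\xi)\,b^Hx.$$
Then $w_k(\xi,M_k\xi)\equiv0$ and $w_k(b,x)=\ell_k(x)$. Multiplying $\prod_kw_k$ by $[(b^H\xi)(b^Hx)/\|b\|^2]^{L-J}$ gives an element of $\mathcal K$. Hence:

(b) Every product $(b^Hx)^{L-J}\ell_1(x)\cdots\ell_J(x)$ with $\ell_k(m_k)=0$ belongs to $\mathcal V$.

**Step 2 of the algorithm.** On the hyperplane $b^Hx=1$, every affine function is the restriction of a linear form. By (b), the polynomial $\pi(\mu)=\prod_j(\mu-\mu_j)$ belongs to $\mathcal V$. By (a), it is the only monic polynomial in $\mu$ of degree at most $J$ that does.

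**Step 3 of the algorithm.** Let $\pi_j(\mu)=\prod_{k\ne j}(\mu-\mu_k)/(\mu_j-\mu_k)$ and $r_i=\sum_j[m_j]_i\,\pi_j$. Since $\sum_j\pi_j=1$, property (b) gives
$$x_i-r_i(\mu)=\sum_j(x_i-[m_j]_i)\,\pi_j(\mu)\in\mathcal V.$$
By (a), $r_i$ is the only polynomial of degree less than $J$ with this property. It satisfies $r_i(\mu_j)=[m_j]_i$.

**Step 4 of the algorithm.** Differentiating $P(\xi,M_j\xi)\equiv0$ at $\xi=b$ shows that $M_j$ solves the exact version of (8). Let $H$ be the difference of two Hermitian solutions. Then $Hb=0$, and $\nabla_xP(b,m_j)^TH=0$ for all $P\in\mathcal K$.

In (b), take $\ell_k(x)=c^Hx-\mu_kb^Hx$ for $k\ne j$, and let $\ell_j$ be any linear form that vanishes at $m_j$. The differential of the product at $m_j$ is $\prod_{k\neq j}(\mu_j-\mu_k)$ times $\ell_j$. Every such $\ell_j$ therefore vanishes on the range of $H$, so $H=\beta m_jm_j^H$ for some real $\beta$. Since $m_j^Hb=1$, the condition $Hb=0$ forces $\beta=0$.

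**Perturbation.** Work on the event of Proposition 2. The implied constants below depend only on the quantities listed in the theorem. We take $C$ large and $\gamma_0$ small in terms of them.

By Weyl's inequality, the singular values of $\hat T$ differ from those of $T$ by $O(\delta)$. The threshold $\gamma$ therefore selects exactly $\dim\mathcal K$ of them. The Davis–Kahan theorem, applied to $\hat T^*\hat T$, gives $\|\hat\Pi-\Pi\|=O(\delta)$. The same argument, applied to $E_b\hat\Pi$, shows that the projectors onto $\hat{\mathcal V}$ and $\mathcal V$ differ by $O(\delta)$.

By (a), there is $c_0>0$ such that $\mathrm{dist}(g,\mathcal V)\ge c_0\|g\|$ for all polynomials $g(\mu)$ of degree less than $J$. It follows that $\mathrm{dist}(g,\hat{\mathcal V})\ge c_0\|g\|/2$. The norms of the monic ones are bounded below, so their distances exceed $\gamma$. On the other hand, $\mathrm{dist}(\pi,\hat{\mathcal V})=O(\delta)$, which is at most $\gamma$. Hence $\hat J=J$.

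Finally, the least-squares solution of a linear system with an injective coefficient matrix is a locally Lipschitz function of that matrix and of the right-hand side. Simple roots of a monic polynomial are locally Lipschitz functions of its coefficients. Applying these facts to Steps 2, 3 and 4 in turn gives, after reordering,
$$|\hat\mu_j-\mu_j|=O(\delta),\qquad\|\hat m_j-m_j\|=O(\delta),\qquad\|\hat M_j-M_j\|=O(\delta).$$
This proves (9). ∎
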